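# Counting sparse topics via sample splitting and cube-root normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic Latent Semantic Indexing model, the number of topics $K$ is the rank of the expected corpus matrix. We ask how far apart the topics must be, in $\ell_1$, before $K$ can be determined when word frequencies decay as in Zipf's law. We call this distance the resolution of the corpus. For $n$ documents of length $N\ge3$ with well-conditioned topic weights, we find the resolution up to constants over the column-wise $\ell_q$-sparse class of Tran, Liu and Donnat, provided that $n$ and the vocabulary are large and the sparsity level satisfies $1\le s\le (nN)^{(1-q)/2}$. The rate has a phase transition at $q=2/3$. It is attained, without knowledge of $q$ or $s$, by an estimator that splits each document, divides word counts by a truncated cube root of the word frequencies, and counts the eigenvalues of a non-symmetric matrix outside a fixed disc. The same estimator is rate-optimal near every frequency profile with no dominant word, as long as the expected number of distinct words is $O(n)$. Finally, for fixed $N$ and deterministic cutoffs, counting the eigenvalues of the unnormalized or square-root-normalized co-occurrence matrix loses a power of $n$ for every $q$. At $q=2/3$, so does every normalization exponent in $[0,1/2]$ other than $1/3$.

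## 1. Introduction

Spectral methods for topic modeling start by choosing the number of topics, usually from a list of eigenvalues. Word frequencies span many orders of magnitude, so this list depends heavily on how words are weighted. A weighting that favors common words can miss topics that differ in specialized vocabulary, while one that favors rare words amplifies noise. This paper determines the best compromise.

### 1.1 The statistical model

We use the probabilistic Latent Semantic Indexing (pLSI) model of Hofmann (1999). The matrices $A\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{K\times n}$ have probability vectors as columns, and $D_0=AW$. The observed matrix $D$ has independent columns with
$$ND_{*i}\sim\text{Multinomial}(N,[D_0]_{*i}),\qquad 1\le i\le n .$$
Throughout, $N\ge 3$. We write $T=nN$ for the corpus size, $\mu=n^{-1}D_0\mathbf 1_n$ for the vector of word frequencies, and $M=\mathrm{diag}(n^{-1}D\mathbf 1_n)$.

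We measure how distinct the topics are by
$$\gamma(A):=\min_{\|x\|_1=1}\|Ax\|_1\in[0,1],$$
the independence coefficient of Kleinberg and Sandler (2008). It equals 1 for topics with disjoint vocabularies and 0 for linearly dependent topics. Our question is: *how small can $\gamma(A)$ be while $K$ remains recoverable, and which weighting of the words reaches this limit?*

### 1.2 Related works and unaddressed issues

#### 1.2.1 Spectral estimators of $K$

Tran, Liu and Donnat (2023) model Zipf's law by a weak $\ell_q$ constraint on the columns of $A$. They estimate $K$ by removing infrequent words and counting the eigenvalues of
$$G:=DD^T-\frac nN M \tag{1}$$
above a deterministic cutoff. Their guarantee requires the smallest singular value of $A$ to be bounded below, which forces the topics to differ on words of constant frequency. Cheng et al. (2015) also threshold an unweighted second moment.

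Ke and Wang (2022, 2024) work instead with $M^{-1/2}D$. Their later paper allows weak signals, but both papers need every word frequency to be at least of order $1/p$. Tran et al. argue against this normalization when rare words are present. Other approaches use anchor words (Bing et al., 2020), biwhitening (Landa et al., 2022) or cross-validated eigenvalues (Chen, Roch, Rohe and Yu, 2021). To our knowledge, neither the smallest detectable separation under Zipf decay nor the normalization that attains it has been studied.

#### 1.2.2 Distribution testing

Testing one topic against several is close to independence testing. Diakonikolas and Kane (2016) give the worst-case $\ell_1$ rate for that problem, which depends polynomially on $p$. Cai, Ke and Turner (2023) give an optimal $\ell_2$-type boundary for testing $K=1$ in the topic model.

Weights of the form $\mu_j^{-2/3}$ come from the instance-optimal identity test of Valiant and Valiant (2017). See also Balakrishnan and Wasserman (2019) and, for two unknown distributions, Lam-Weil et al. (2022). These tests use scalar statistics and have no unknown $K$-dimensional signal under the null hypothesis. Our lower bounds adapt two priors from this literature: paired random signs, and light symbols hidden among heavy ones.

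#### 1.2.3 Non-symmetric random matrices

Eigenvalues of non-symmetric matrices can tolerate noise that spoils singular values. This was exploited by Chen, Cheng and Fan (2021), and through random splitting by Bordenave, Coste and Nadakuditi (2023) and Bao et al. (2026). Controlling eigenvalues through moments of the characteristic polynomial is the method of Bordenave, Chafaï and García-Zelada (2022); see also Han (2024) and Mohanty and Rajaraman (2025). We combine these two ideas to obtain a finite-sample bound that allows an arbitrary signal and dependence within columns.

### 1.3 Our contributions

- We prove an eigenvalue counting theorem that uses only means and covariances (Theorem 1).
- We propose an estimator of $K$ and give a guarantee for every corpus with well-conditioned $W$ (Theorem 2). It needs no anchor words, has no logarithmic factors, and has no explicit dependence on $p$.
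- We show that this guarantee is optimal near every frequency profile with no dominant word and $O(n)$ expected distinct words (Theorem 3).
- We find the minimax resolution under $\ell_q$-sparsity, for large $n$ and $p$ and for $1\le s\le T^{(1-q)/2}$ (Theorem 4).
- For fixed $N$ and deterministic cutoffs, we show that both standard normalizations are polynomially suboptimal (Theorem 5).

### 1.4 Notations

For $x\in\mathbb R_+^p$ and $U\subseteq[p]$, let $x(U)=\sum_{j\in U}x_j$, and let $x_{(j)}$ be the $j$th largest entry. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order. For a symmetric matrix, $\lambda_k$ is the $k$th largest eigenvalue. Eigenvalues are counted with algebraic multiplicity.

The symbol $C^*$ denotes a numerical constant. The constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, may depend on $K$ and on the parameters $q$ and $c_0$ of Section 2.3.

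## 2. Our procedure for estimating $K$ and its theoretical properties

### 2.1 The oracle count given fixed weights

Suppose that each document provides two independent count vectors based on $L$ words each, collected in matrices $X,Y\in\mathbb R^{p\times n}$. For positive weights $\Omega=\mathrm{diag}(\omega)$, both $\Omega^{1/2}X$ and $\Omega^{1/2}Y$ have mean $B=L\Omega^{1/2}D_0$. An oracle would count the large eigenvalues of $BB^T$. The next theorem shows that the data reproduce this count.

**Theorem 1 (Counting eigenvalues with two moments).** *Let $P,Q$ be real random $p\times n$ matrices whose $2n$ columns are independent, with $\mathbb EP=\mathbb EQ=B$. Suppose that every column has covariance $\preceq\Delta$, and set $\sigma=\sqrt n\,\|\Delta\|_F$. Let $t>0$ be such that $BB^T$ has no eigenvalue in $(t/4,4t)$. Then, with probability at least $1-100\sigma/t$, the matrices $PQ^T$ and $BB^T$ have the same number of eigenvalues of modulus greater than $t$.*

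The proof is in Appendix A.

**Remark 1 (Origin of the cube root).** In our application $\sigma$ is proportional to $(\sum_j\omega_j^2\mu_j^2)^{1/2}$. A difference $u$ between topics gives a signal proportional to $\sum_j\omega_ju_j^2\ge\|u\|_1^2/\sum_j\omega_j^{-1}$. By Hölder's inequality, the ratio of this lower bound to $\sigma$ is largest when $\omega_j\propto\mu_j^{-2/3}$. The counts of word $j$ are then divided by $\mu_j^{1/3}$.

### 2.2 Estimation procedure for $K$ given $D$

**Definition 1 (Capped weights).** Given $x\in\mathbb R_+^p$ and $b\in(0,1]$, the weights $\omega(x,b)$ are
$$\omega_j=\min\{b,\ \theta x_j^{-2/3}\},$$
where $\theta\in(0,\infty]$ is the largest value for which $nN^2\sum_j\omega_j^2x_j^2\le1$. If $x_j=0$, then $\omega_j=b$.

**Definition 2 (Estimation procedure for $K$).** The inputs are $D$ and a cutoff $t>0$.

1. (Splitting) Put the words of each document in random order and take three disjoint blocks of $L=\lfloor N/3\rfloor$ words.
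2. (Weighting) Pool the first blocks. Let $\hat\mu$ be their empirical word distribution and $\hat V$ their number of distinct words. Set $b=\min\{1,(n/\hat V)^{1/2}\}$ and $\Omega=\mathrm{diag}(\omega(\hat\mu,b))$.
3. (Counting) Let $X$ and $Y$ be the count matrices of the second and third blocks. Return the number $\hat K$ of eigenvalues of $\Omega^{1/2}XY^T\Omega^{1/2}$ with modulus greater than $t$.

No word is removed from the vocabulary. Rare words, including those absent from the first blocks, receive the largest weight.

### 2.3 Error bounds for $\hat K$

**Assumption 1 (Conditioning of $W$).** The matrix $\Sigma_W=n^{-1}WW^T$ satisfies $\lambda_K(\Sigma_W)\ge c_0>0$.

**Assumption 2 (Column-wise $\ell_q$-sparsity).** For some $q\in(0,1)$ and $s\ge1$, every column $a$ of $A$ satisfies $\max_j j\,a_{(j)}^q\le s$.

Both assumptions are taken from Tran et al. (2023). The first implies $K\le1/c_0$. The second is not used until Section 2.4.

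Our bounds involve three functionals of $x\in\mathbb R^p_+$, with the convention $0/0=0$:
$$\rho(x):=\max\Big\{\sum_jv_j:\ 0\le v\le x,\ \ nN^2\sum_j\frac{v_j^4}{x_j^2}\le1\Big\},\qquad V(x):=\sum_j\min(Tx_j,1),$$
$$R(x):=\rho(x)+\min_{U\subseteq[p]}\Big\{x(U^c)+\Big(\frac{|U|}{nN^2}\Big)^{1/2}\Big(1+\frac{V(x)}n\Big)^{1/4}\Big\}.$$
The quantity $V(\mu)$ has the order of the expected number of distinct words in the corpus. The functional $\rho$ is a form of the Valiant–Valiant testing radius, at sample size $N\sqrt n$.

**Theorem 2 (Guarantee for every corpus).** *Let Assumption 1 hold and let $\delta\in(0,1/2)$. If*
$$t\ge\frac{C^*}{c_0\delta^2}\qquad\text{and}\qquad\gamma(A)\ge\frac{C^*}{\delta}\sqrt{\frac t{c_0}}\;R(\mu),$$
*then $\mathbb P(\hat K=K)\ge1-\delta$. Moreover, $R(\mu)\le3\rho(\mu)(1+V(\mu)/n)^{1/4}$.*

The proof is in Appendix B. From now on we take $\delta=1/4$ and $t=16C^*/c_0$.

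**Remark 2.** Taking $U=[p]$ in $R$ and in Lemma B.1(c) gives
$$R(\mu)\lesssim \Big(\frac p{nN^2}\Big)^{1/4}+N^{1/4}\Big(\frac p{nN^2}\Big)^{1/2}.$$
This is the worst-case independence testing rate of Diakonikolas and Kane (2016), now achieved for any bounded $K$. When frequencies are heterogeneous, $R(\mu)$ can be far smaller.

**Definition 3 (Resolution).** Let $\mathcal A$ be a set of models $(A,W)$. The resolution $\varepsilon_K(\mathcal A)$ is the infimum of the $\varepsilon>0$ for which some estimator, possibly randomized, returns the correct number of topics with probability at least $3/4$ on every model in $\mathcal A$ that has $K$ or $K+1$ topics, satisfies Assumption 1, and has $\gamma(A)\ge\varepsilon$.

**Theorem 3 (Resolution at a frequency profile).** *Let $K\ge1$, $c_0\le1/(8K)$ and $n\ge n_0(K)$. Let $\mu^\circ$ be any probability vector with $\|\mu^\circ\|_\infty\le1/(3K)$, and let $\mathcal A(\mu^\circ)$ be the set of models with $\mu^\circ/4\le\mu\le4\mu^\circ$. Then*
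$$\frac{\rho(\mu^\circ)}{16K}\le\varepsilon_K(\mathcal A(\mu^\circ))\le C\rho(\mu^\circ)\Big(1+\frac{V(\mu^\circ)}n\Big)^{1/4}.$$
*The upper bound is attained by $\hat K$, which does not use $\mu^\circ$.*

The two sides match whenever $V(\mu^\circ)\lesssim n$. The proof is in Appendix C.

### 2.4 The minimax resolution under $\ell_q$-sparsity

Let $\mathcal S(q,s)$ be the set of models satisfying Assumption 2. Define
$$\kappa:=\frac{s^{1/(1-q)}}{nN^2},\qquad\psi:=\kappa^{1/4}(\log T)^{\frac34\mathbf 1\{q=2/3\}}+\Big(\kappa\sqrt{1+\frac{sT^q}n}\,\Big)^{\frac{1-q}{2-q}}.$$
Our main result is the following.

**Theorem 4 (Minimax resolution).** *Fix $q\in(0,1)$ and let $1\le s\le T^{(1-q)/2}$.*

*(a) For every $p$, and every model in $\mathcal S(q,s)$ satisfying Assumption 1 and $\gamma(A)\ge C\psi$, we have $\mathbb P(\hat K=K)\ge3/4$.*

*(b) If $K\ge1$, $c_0\le1/(8K)$, $n\ge n_0(K,q)$ and $p\ge T^2$, then $\varepsilon_K(\mathcal S(q,s))\asymp\psi$.*

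The proof is in Appendix D. The upper limit on $s$ is implied, for large corpora, by the condition under which Tran et al. estimate $A$ consistently.

**Remark 3 (The regimes).** The quantity $sT^q$ bounds the expected number of distinct words, up to a constant. When $sT^q\le n$,
$$\psi\asymp\begin{cases}\kappa^{1/4},&q<2/3,\\ \kappa^{1/4}(\log T)^{3/4},&q=2/3,\\ \kappa^{(1-q)/(2-q)},&q>2/3.\end{cases}$$
In our lower bounds, the hardest topics differ on the most common words in the first case, across many frequency scales in the second, and on rare words in the third.

When $sT^q\gg n$, the second term of $\psi$ gains an extra factor. The corresponding hard topics differ only on words whose expected count in the entire corpus tends to zero.

### 2.5 Other normalizations

For $\beta\in[0,1/2]$ and deterministic numbers $b_n,r_n>0$, let $J=\{j:M_{jj}\ge b_n\}$ and
$$\hat K_\beta:=\#\{k:\lambda_k(M_{JJ}^{-\beta}G_{JJ}M_{JJ}^{-\beta})>r_n\}.$$
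The estimator of Tran et al. has $\beta=0$. The choice $\beta=1/2$ amounts to thresholding the singular values of the retained rows of $M^{-1/2}D$.

For fixed $N$ and $s=1$, Theorem 4 gives the resolution $n^{-\nu^*+o(1)}$, where $\nu^*=\min\{\frac14,\frac{1-q}{2-q}\}$. Define
$$\nu(\beta,q):=\frac{1-q}{4(1-q)+(4\beta+q-2)_++(2q-4\beta)_+}.$$
Then $\nu(\beta,q)\le\nu^*$, with equality exactly when $\beta$ lies between $q/2$ and $(2-q)/4$. The only point common to all these intervals is $1/3$.

**Theorem 5 (Cost of other normalizations).** *Fix $N$, $q$, $\beta$ and $\nu$ with $\nu(\beta,q)<\nu<\nu^*$, and let $p\ge n$. For any sequences $b_n,r_n$ and all large $n$, there is a model in $\mathcal S(q,1)$ with $K\le2$, $\lambda_K(\Sigma_W)\ge1/4$ and $\gamma(A)\ge n^{-\nu}$ for which $\mathbb P(\hat K_\beta\ne K)>1/4$.*

The proof is in Appendix E. The theorem applies to $\beta=0$ and $\beta=1/2$ for every $q\in(0,1)$, however the two deterministic thresholds are tuned. At $q=2/3$, the exponent is at most $1/8$ without normalization and at most $1/6$ with square-root normalization, whereas $\hat K$ achieves $1/4$.

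## 3. Conclusion and future works

Under Zipf decay, the two standard weightings fail for opposite reasons. Without normalization, noise from common words hides differences among rare ones. With square-root normalization, noise from rare words hides differences among common ones. Capped cube-root weights balance these effects, and splitting the documents makes the resulting eigenvalue count reliable under second-moment conditions alone.

Our results are theoretical, and we have not optimized the constant in the cutoff $t$. A practical calibration of $t$ remains to be found. Also open are the optimal dependence on $\delta$ and $K$, and the exact resolution at an individual profile when $V(\mu^\circ)\gg n$.

## Appendix A. The characteristic polynomial

We may assume $0<\sigma\le t/100$, since Theorem 1 is trivial otherwise. Define
$$F(z)=\det(I_n-zP^TQ)=\det\begin{pmatrix}I_n&zP^T\\Q&I_p\end{pmatrix},\qquad F_0(z)=\det(I_n-zB^TB),$$
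and let $f=F/F_0-1$. The zeros of $F$ and $F_0$ are the reciprocals of the nonzero eigenvalues of $PQ^T$ and $BB^T$ respectively.

**Lemma A.1.** *If $BB^T$ has no eigenvalue in $(r/2,2r)$ and $|z|=1/r$, then $\mathbb E|f(z)|^2\le\sum_{k\ge1}(12\sigma/r)^k$.*

*Proof.* The block determinant is affine in each column of $P$ and in each column of $Q$. Given the other columns, $\mathbb E|f(z)|^2$ therefore depends on a column only through its mean and covariance, and is nondecreasing in the covariance. Replacing the columns one at a time, we may assume that
$$P=B+\Delta^{1/2}\Gamma,\qquad Q=B+\Delta^{1/2}\Gamma',$$
where $\Gamma,\Gamma'$ have independent standard Gaussian entries.

Let $R_1=(I-zB^TB)^{-1}$ and $R_2=(I-zBB^T)^{-1}$. Then
$$\begin{pmatrix}I&zB^T\\B&I\end{pmatrix}^{-1}=\begin{pmatrix}R_1&-zR_1B^T\\-BR_1&R_2\end{pmatrix}.$$
For any $a>0$, the random part of the block matrix is
$$\mathrm{diag}(azI,a^{-1}\Delta^{1/2})\;\mathcal G\;\mathrm{diag}(aI,a^{-1}\Delta^{1/2}),\qquad\mathcal G=\begin{pmatrix}0&\Gamma^T\\\Gamma'&0\end{pmatrix}.$$
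Hence $F(z)/F_0(z)=\det(I+H\mathcal G)$, where
$$H=\begin{pmatrix}a^2zR_1&-zR_1B^T\Delta^{1/2}\\-z\Delta^{1/2}BR_1&a^{-2}\Delta^{1/2}R_2\Delta^{1/2}\end{pmatrix}.$$

The spectral gap gives $\|R_1\|_{\rm op},\|R_2\|_{\rm op}\le2$. It also shows that $Z=zBR_1$ satisfies $\|Z\|_{\rm op}^2\le\max_\lambda\lambda/(r-\lambda)^2\le2/r$, where $\lambda$ ranges over the eigenvalues of $B^TB$. Since $Z$ has rank at most $n$,
$$\|\Delta^{1/2}Z\|_F^2=\mathrm{tr}(\Delta ZZ^*)\le\|\Delta\|_F\|ZZ^*\|_F\le2\sigma/r .$$
Also $\|zR_1\|_F^2\le4n/r^2$ and $\|\Delta^{1/2}R_2\Delta^{1/2}\|_F^2=\mathrm{tr}(\Delta R_2\Delta R_2^*)\le4\|\Delta\|_F^2$. Choosing $a^4=r\|\Delta\|_F/\sqrt n$ gives $\|H\|_F^2\le12\sigma/r$.

By the Cauchy–Binet formula,
$$f(z)=\sum_{k\ge1}\ \sum_{|S|=|S'|=k}\det(H_{SS'})\det(\mathcal G_{S'S}).$$
Each minor $\det(\mathcal G_{S'S})$ is a signed sum of at most $k!$ distinct multilinear monomials in independent standard Gaussians, and each monomial determines $(S,S')$. These minors are therefore orthogonal, with second moments at most $k!$.

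The sum of $|\det H_{SS'}|^2$ over $|S|=|S'|=k$ is the $k$th elementary symmetric function of the eigenvalues of $HH^*$. It is at most $\|H\|_F^{2k}/k!$, and the lemma follows. ∎

*Proof of Theorem 1.* The function $f$ is holomorphic on $1/(4t)<|z|<4/t$. Write its Laurent series as $\sum_{k\in\mathbb Z}c_k(tz)^k$. By Cauchy–Schwarz,
$$\sup_{|z|=1/t}|f(z)|^2\le\frac53\sum_k|c_k|^2(4^k+4^{-k}).$$
By Parseval's identity, the last sum equals the mean of $|f|^2$ over $|z|=2/t$ plus its mean over $|z|=1/(2t)$. Lemma A.1, with $r=t/2$ and $r=2t$, bounds their expectations by $48\sigma/t$ and $12\sigma/t$.

By Markov's inequality, with probability at least $1-100\sigma/t$ we have $|F-F_0|<|F_0|$ on the circle $|z|=1/t$. Rouché's theorem then shows that $F$ and $F_0$ have equally many zeros inside it. ∎

## Appendix B. Properties of the weights and the error of $\hat K$

Call $v$ *feasible for $x$* if it satisfies the constraints defining $\rho(x)$.

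**Lemma B.1.**

*(a) The function $\rho$ is concave and nondecreasing, and $\rho(ax)\le a\rho(x)$ for $a\ge1$.*

*(b) If $x\le\max_kx^{(k)}$, then $\rho(x)\le\sum_k\rho(x^{(k)})$.*

*(c) For every $U$, $\ \rho(x)\le x(U^c)+(nN^2)^{-1/4}\big(\sum_{j\in U}x_j^{2/3}\big)^{3/4}$.*

*(d) Let $x^-$ be $x$ with one largest entry set to zero. If $\|x\|_\infty\le\|x\|_1/2$, then $\rho(x)\le2\rho(x^-)$.*

*(e) The weights $\omega=\omega(x,b)$ satisfy $\sum_j\omega_j^{1/2}x_j\le\rho(x)$ and $\sum_{j:\omega_j<b}\omega_j^{-1}\le nN^2\rho(x)^2$.*

*Proof.* (a) The map $(v,x)\mapsto(v^2/x)^2$ is convex on $\{0\le v\le x\}$, so the feasible pairs form a convex set and $\rho$ is concave. Increasing $x$ preserves feasibility. The last claim follows from concavity and $\rho(0)=0$.

(b) Partition the words according to an index $k$ attaining the maximum. The restriction of a feasible $v$ to the $k$th part is feasible for $x^{(k)}$.

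(c) Use $v\le x$ on $U^c$. On $U$, apply Hölder's inequality to $v_j=(v_jx_j^{-1/2})x_j^{1/2}$.

(d) Let $x_1$ be the largest entry and let $v$ be feasible for $x$. Setting $v_1$ to zero gives a feasible vector for $x^-$. The vector $v_1x^-/\|x^-\|_1$ is also feasible for $x^-$, because $v_1\le x_1\le\|x^-\|_1$ and $v_1^4\|x^-\|_2^2/\|x^-\|_1^4\le v_1^4/x_1^2$. The entries of these two vectors add up to $\sum_jv_j$.

(e) The vector $v_j=\omega_j^{1/2}x_j$ is feasible, which proves the first claim. If $\theta=\infty$, the second sum is empty. Otherwise the constraint in Definition 1 is an equality. Since $\omega_j^{3/2}x_j\le\theta^{3/2}$,
$$\frac1{nN^2}=\sum_j\omega_j^2x_j^2\le\theta^{3/2}\sum_jv_j\le\theta^{3/2}\rho(x).$$
When $\omega_j<b$, we have $\omega_j^{-1}=\omega_j^2x_j^2/\theta^3$. The second sum is therefore at most $1/(nN^2\theta^3)\le nN^2\rho(x)^2$. ∎

*Proof of Theorem 2.* Apply (e) with $x=\mu$ and $b=1$, and let $U=\{j:\omega_j<1\}$. Then $\mu(U^c)\le\rho(\mu)$ and $|U|\le nN^2\rho(\mu)^2$. This proves the bound on $R(\mu)$. For the rest of the proof, $\omega$ and $b$ are those of Definition 2.

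**The first blocks.** Write $V=V(\mu)$ and $n_j=nL\mu_j$, and note that $N/5\le L\le N/3$. Word $j$ appears in the first blocks with probability between $1-e^{-n_j}$ and $\min(n_j,1)$, so $V/8\le\mathbb E\hat V\le V$. The appearance indicators are pairwise nonpositively correlated, so $\mathrm{Var}(\hat V)\le\mathbb E\hat V$.

Let $\mathcal B=\{j:\hat\mu_j\le\mu_j/2\}$. Each of the following events fails with probability at most $\delta/5$.

1. $\hat V\ge\delta V/160$. This follows from Chebyshev's inequality if $V\ge160/\delta$, and from $\hat V\ge1$ otherwise.
2. $\hat V\le5V/\delta$, by Markov's inequality.
3. $\rho(\hat\mu)\le5\rho(\mu)/\delta$, by Lemma B.1(a) and the inequalities of Jensen and Markov.
4. $\sum_{j\in\mathcal B}n_j^2\le C^*V/\delta$. By Chernoff's bound, the mean of this sum is at most $\sum_jn_j^2e^{-n_j/8}\le C^*V$.

Condition on first blocks for which all four events hold. The weights are now fixed, and the laws of $X$ and $Y$ are unchanged.

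**The noise.** The average of row $k$ of $W$ is at least $\Sigma_W(k,k)\ge c_0$, so $\max_kA_{jk}\le\mu_j/c_0$. Every column of $\Omega^{1/2}X$ and $\Omega^{1/2}Y$ thus has covariance $\preceq\Delta=(L/c_0)\,\Omega\,\mathrm{diag}(\mu)$. Using $b^2/n\le1/\hat V$ and events 1 and 4,
$$c_0^2\sigma^2=nL^2\sum_j\omega_j^2\mu_j^2\le4nL^2\sum_j\omega_j^2\hat\mu_j^2+\frac{b^2}n\sum_{j\in\mathcal B}n_j^2\le\frac{C^*}{\delta^2}.$$
The condition on $t$, with a large enough constant, gives $100\sigma/t\le\delta/5$.

**The signal.** Let $U$ attain the minimum in $R(\mu)$. By Lemma B.1(e) and events 2 and 3,
$$\sum_{j\in U}\omega_j^{-1}\le\frac{|U|}b+nN^2\rho(\hat\mu)^2\le\frac{25\,nN^2R(\mu)^2}{\delta^2}.$$
Let $\|x\|_1=1$. Since $t\ge1/c_0$, the condition on $\gamma(A)$ gives
$$\sum_{j\in U}|(Ax)_j|\ge\gamma(A)-\mu(U^c)/c_0\ge\gamma(A)/2.$$
With $B=L\Omega^{1/2}AW$, Assumption 1, the inequality $\|x\|_2\le\|x\|_1$ and Cauchy–Schwarz now yield
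$$\lambda_K(BB^T)\ge c_0nL^2\min_{\|x\|_1=1}\sum_j\omega_j(Ax)_j^2\ge\frac{c_0\delta^2\gamma(A)^2}{2500\,R(\mu)^2}\ge4t .$$
The remaining eigenvalues of $BB^T$ vanish, and Theorem 1 completes the proof. ∎

## Appendix C. Splitting a topic

We use two standard facts. First, suppose that two priors are supported on models with $K$ and $K+1$ topics, and that the resulting laws of the data are at total variation distance less than $1/2$. Then every estimator errs with probability greater than $1/4$ on some model in their supports. Second, for independent uniform signs $\zeta_l$ and $0\le y\sum_lc_l^2<1$,
$$\mathbb E\exp\Big\{\frac y2\Big(\sum_l\zeta_lc_l\Big)^2\Big\}\le\Big(1-y\sum_lc_l^2\Big)^{-1/2}. \tag{2}$$

Call a model *pure* if its $K$ topics have disjoint supports and its documents form $K$ groups, of sizes between $n/(2K)$ and $2n/K$, with group $k$ using only topic $k$. Let $a$ be one of its topics, and let $u$ satisfy $\mathbf 1^Tu=0$ and $|u|\le a$. To *split $a$ along $u$* is to give each document $i$ in that group the topic $a+\eta_iu$, where the $\eta_i$ are independent uniform signs.

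**Lemma C.1.** *Let $c_0\le1/(8K)$ and $n\ge n_0(K)$. A pure model has $\gamma=1$ and satisfies Assumption 1. The split model has $\gamma\ge\|u\|_1/2$, and satisfies Assumption 1 with probability at least $19/20$.*

*Proof.* In both models $\Sigma_W$ is diagonal, with the group proportions as entries. By Hoeffding's inequality, each new group receives at least a quarter of the old one, except with probability $2e^{-n/(16K)}$.

Let $y=x_+(a+u)+x_-(a-u)$. Summing its entries gives $|x_++x_-|\le\|y\|_1$. The triangle inequality then gives $|x_+-x_-|\,\|u\|_1\le2\|y\|_1$. Since $|x_+|+|x_-|=\max|x_+\pm x_-|$, we obtain $\|y\|_1\ge(|x_+|+|x_-|)\|u\|_1/2$. The other topics contribute additively because their supports are disjoint. ∎

**Lemma C.2.** *Let $a$ be a topic of a pure model. There is a random $u$ with $|u|\le a/4$ and $\|u\|_1\ge\rho(a^-)/4$ such that splitting $a$ along $u$ changes the marginal law of the data by at most $1/20$ in total variation.*

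*Proof.* Order the support of $a$ so that $a_1\ge a_2\ge\cdots$. Let $(v_j)_{j\ge2}$ attain $\rho(a^-)$. By the rearrangement inequality we may take it nonincreasing, so that $\sum_lv_{2l}\ge\rho(a^-)/2$. With independent uniform signs $\zeta_l$, set
$$u=\frac14\sum_l\zeta_lv_{2l}(e_{2l-1}-e_{2l}),\qquad c_l=\frac{v_{2l}^2}{16}\Big(\frac1{a_{2l-1}}+\frac1{a_{2l}}\Big).$$
Feasibility gives $nN^2\sum_lc_l^2\le1/64$.

Let $(\eta',\zeta')$ be an independent copy of $(\eta,\zeta)$. The second moment of the likelihood ratio is
$$\mathbb E\prod_i\Big(1+\eta_i\eta_i'\sum_l\zeta_l\zeta_l'c_l\Big)^N\le\mathbb E\exp\Big\{\frac{nN^2}2\Big(\sum_l\zeta_lc_l\Big)^2\Big\}\le\Big(\frac{63}{64}\Big)^{-1/2}.$$
Here we used $1+x\le e^x$ on nonnegative factors, then $\cosh x\le e^{x^2/2}$, and then (2). The bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ finishes the proof. ∎

Conditioning the prior on Assumption 1 costs another $1/20$ in total variation. Hence, if $\mathcal A$ contains the pure model and all these splits,
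$$\varepsilon_K(\mathcal A)\ge\rho(a^-)/8. \tag{3}$$

*Proof of Theorem 3.* The upper bound follows from Theorem 2, since $\rho(\mu)\le4\rho(\mu^\circ)$ and $V(\mu)\le4V(\mu^\circ)$.

For the lower bound, deal the words cyclically into $K$ sets in decreasing order of $\mu^\circ$. The masses of the sets differ by at most $\|\mu^\circ\|_\infty$, so they lie in $[2/(3K),4/(3K)]$. Take the normalized restrictions of $\mu^\circ$ to these sets as the topics of a pure model.

All entries of these topics are at most $1/2$, and $\frac38\mu^\circ\le\mu\le3\mu^\circ$. The splits of Lemma C.2 therefore stay in $\mathcal A(\mu^\circ)$. By Lemma B.1(b) and (d), some topic $a$ has $\rho(a^-)\ge\rho(\mu^\circ)/(2K)$. Now apply (3). ∎

## Appendix D. The resolution under $\ell_q$-sparsity

This appendix proves Theorem 4. Write $p_s=s^{1/(1-q)}\le\sqrt T$ and $V_s=sT^q\le T$. We use the identity $(s/j)^{1/q}=p_s^{-1}(j/p_s)^{-1/q}$. Assumption 2 is equivalent to requiring that each column has at most $sy^{-q}$ entries of size at least $y$, for every $y>0$.

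### D.1 The upper bound

Since $\mu\le\max_kA_{*k}$, we have $\mu_{(j)}\le(Ks/j)^{1/q}$. Let $U_m$ be the set of the $\min(m,p)$ most frequent words. Then
$$\mu(U_m^c)\lesssim(m/p_s)^{-(1-q)/q}.$$
Taking $m=\lceil V_s\rceil$ gives $V(\mu)\le m+T\mu(U_m^c)\lesssim V_s$.

Let $\kappa'=\kappa(1+V_s/n)^{1/2}\le1$. With $m=\lceil p_s\kappa'^{-q/(2-q)}\rceil$, both terms inside the minimum defining $R(\mu)$ are $O(\kappa'^{(1-q)/(2-q)})$.

To bound $\rho(\mu)$, take $m=\lceil p_s\kappa^{-q/(2-q)}\rceil$. Use Hölder's inequality for the first $\lceil p_s\rceil$ words and the decay bound for the rest:
$$\sum_{j\in U_m}\mu_j^{2/3}\lesssim p_s^{1/3}\times\begin{cases}1,&q<2/3,\\\log T,&q=2/3,\\(m/p_s)^{1-2/(3q)},&q>2/3.\end{cases}$$
Lemma B.1(c) gives $\rho(\mu)\lesssim\psi$. In the last case this uses $\frac14-\frac{3q-2}{4(2-q)}=\frac{1-q}{2-q}$. Thus $R(\mu)\lesssim\psi$, and Theorem 2 proves (a) and the upper bound in (b).

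### D.2 Lower bounds from splitting

We use pure models in which $K-1$ topics are point masses. The last topic $a$ gives probabilities $x_j$ to some words and the remaining mass to one *filler* word.

Call $x$ *admissible* if $\|x\|_1\le1/2$ and $\#\{j:2x_j\ge y\}\le sy^{-q}/2$ for all $y>0$. In that case $a^-=x$. Moreover, $a$ and all its splits satisfy Assumption 2, because adding the filler at most doubles a nonzero count, and $s\ge1$. By (3), the resolution is at least $\rho(x)/8$.

For $y\ge1$, let $x$ have $m=\lceil p_sy\rceil$ entries equal to $f=c\,p_s^{-1}y^{-1/q}$. This is admissible for small $c$. A constant feasible vector shows that
$$\rho(x)\ge\min\Big\{mf,\ (mf)^{1/2}\Big(\frac m{nN^2}\Big)^{1/4}\Big\}.$$
The choice $y=1$ gives the order $\kappa^{1/4}$. The choice $y=\kappa^{-q/(2-q)}$ gives the order $\kappa^{(1-q)/(2-q)}$.

For $q=2/3$, take $x_j=c\,p_s^{-1}(j/p_s)^{-3/2}$ for $p_s\le j\le p_sT^{1/4}$. This is admissible for small $c$, and $Z=\sum_jx_j^{2/3}\asymp p_s^{1/3}\log T$. Let $v_j=c'x_j^{2/3}(nN^2Z)^{-1/4}$. Since $\kappa\le T^{-1/2}$, we have $v_j/x_j\lesssim c'T^{1/8}\kappa^{1/4}\le c'$. So $v$ is feasible for small $c'$, and
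$$\rho(x)\ge c'Z^{3/4}(nN^2)^{-1/4}\asymp\kappa^{1/4}(\log T)^{3/4}.$$

These constructions use fewer than $T^2$ words. They give the first term of $\psi$ in all cases, and the second term when $V_s\le n$.

### D.3 The lower bound when $V_s>n$

Keep the $K-1$ point masses, and let $n'\in[n/(2K),n]$ be the size of the last group. For a small constant $c_1$, put
$$\varphi=c_1(n/V_s)^{1/(4-2q)},\qquad\pi=\varphi^q\le\frac1{40},\qquad m=\Big\lfloor\frac{V_s}{80K\pi}\Big\rfloor .$$
Take $m$ pairs of words. They fit in the vocabulary because $m\lesssim T^{3/2}$. Declare each pair *heavy* with probability $\pi$ and *light* otherwise, independently.

We first let the word counts in the last group be independent Poisson variables. In each document, the filler has mean $2N$ and each heavy word has mean $1/n'$. Under the null, each light word has mean $\varphi/n'$. Under the alternative, the two words of light pair $l$ have means $(1\pm\eta_i\zeta_l)\varphi/n'$ in document $i$, where all signs are independent and uniform. Dividing by the total mean $\Lambda$, which is the same in every document, gives a topic $a$ under the null and a split $a\pm u$ under the alternative.

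**Membership and separation.** By Markov's inequality, the number of heavy pairs is at most $20m\pi\le m/2$ with probability at least $19/20$. On this event $2N\le\Lambda\le4N$. There are at most $V_s/(2K)$ heavy words, each of probability at most $K/T$. There are $2m$ non-filler words in all, and the light ones have probability at most $2K\varphi/T$.

For each $y>0$, at most $sy^{-q}/2$ non-filler words therefore have probability at least $y$, and Assumption 2 holds. Furthermore,
$$\|u\|_1\ge\frac{\varphi m}{4T}\gtrsim\frac{V_s\varphi^{1-q}}T\asymp\Big(\kappa\sqrt{V_s/n}\Big)^{\frac{1-q}{2-q}}. \tag{4}$$

**Indistinguishability.** Given $\eta$, the pairs are independent. Record the data of one pair as its total count $r$, together with the document $i_h$ and the side $\epsilon_h\in\{\pm1\}$ of each occurrence, in random order. Under both hypotheses, $r$ has the law
$$P_0=\pi\,\mathrm{Poi}(2)+(1-\pi)\,\mathrm{Poi}(2\varphi).$$
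Under the null, the marks $(i_h,\epsilon_h)$ are independent and uniform. Let $w_r$ be the conditional probability that the pair is light given $r$. The likelihood ratio of the pair is
$$\mathcal L_\eta=1+w_r\Big\{\mathbb E_\zeta\prod_{h\le r}(1+\zeta\epsilon_h\eta_{i_h})-1\Big\}.$$
With $\varrho=\langle\eta,\eta'\rangle/n'$, it follows that
$$\mathbb E_0\mathcal L_\eta\mathcal L_{\eta'}=1+\sum_{r\ge2}P_0(r)w_r^2\Big\{\frac{(1+\varrho)^r+(1-\varrho)^r}2-1\Big\}.$$
The term in braces is at most $2^r\varrho^2$. Bounding $P_0(r)$ below by its heavy part gives $P_0(r)w_r^2\le e^2(2\varphi^2)^r/(\pi\,r!)$. The sum is therefore at most $C^*\varphi^4\varrho^2/\pi$.

We also have $m\varphi^4/\pi\le V_s\varphi^{4-2q}/(80K)\le c_1^2n'$. By (2), the second moment of the full likelihood ratio is at most
$$\mathbb E\exp(C^*c_1^2n'\varrho^2)\le(1-2C^*c_1^2)^{-1/2}.$$
For small $c_1$, the two Poisson mixtures are within $1/20$ in total variation.

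**Return to length $N$.** If a Poisson document has at least $N$ words, a random subsample of $N$ of them is a multinomial document from the corresponding topic. Since $N>T/V_s\ge T^{(1-q)/2}$, all documents are long enough except with probability $ne^{-N/4}\le1/20$.

Passing to multinomial data costs $1/20$ under each hypothesis. Conditioning on the bound for the number of heavy pairs costs the same, and Lemma C.1 costs a further $1/20$. The final distance is at most $6/20<1/2$. By Lemma C.1 and (4), the resolution is at least a constant times the second term of $\psi$. This completes the proof of Theorem 4. ∎

## Appendix E. Symmetric power normalizations

This appendix proves Theorem 5. Constants may also depend on $N$, $\beta$ and $\nu$. Suppose that, along a subsequence of $n$, the estimator $\hat K_\beta$ errs with probability at most $1/4$ on every model in the statement. We derive incompatible bounds on $r_n$.

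By (1), $G=\sum_ig_i$, where $N^2g_i(j,l)$ counts the ordered pairs of distinct positions in document $i$ that hold the words $j$ and $l$. Each $g_i$ is nonnegative, with entries summing to at most 1. Also $\mathbb EG=(1-1/N)D_0D_0^T\succeq0$.

A *block of size $m$* consists of $m$ words of frequency $f=cm^{-1/q}$, with the remaining mass on a filler word. We fix $c$ so that blocks are admissible in the sense of Appendix D.2, with $s=1$. Let $m_1$ be the largest even $m$ with $mf\ge2n^{-\nu}$, and let $f_1$ be its frequency. Then $m_1\asymp n^{\nu q/(1-q)}$.

Since $\nu<(1-q)/(2-q)$, the quantity $d=nmf^2$ is at least a positive power of $n$ for every $m\le m_1$. So is $nf\ge d$. In the block models below, Bernstein's inequality therefore gives the following with probability $1-o(1)$: every block word has $f/2\le M_{jj}\le2f$, and the submatrix of $G$ on the block has row sums at most $Cd$.

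**Topics that differ on rare words.** Use the block of size $m_1$. One topic gives probability $2f_1$ to each word in the first half of the block, and the other does so in the second half. Divide the documents evenly between them. As in Lemma C.1, $\gamma\ge m_1f_1/2\ge n^{-\nu}$.

We must have $b_n\le2f_1$, since otherwise $|J|\le1$ with high probability. By interlacing, the second eigenvalue of the weighted matrix is at most the largest eigenvalue of its block part. The row-sum bound then forces
$$r_n\le Cnm_1f_1^{2-2\beta}\le Cn^{1-2\nu}m_1^{2\beta/q-1}.$$

**Topics that differ on common words.** Use the two topics $(1-a\mp n^{-\nu},\,a\pm n^{-\nu})$, for a small constant $a$, with the documents divided evenly. Again $\gamma\ge n^{-\nu}$. Here $\lambda_2(\mathbb EG)\le Cn^{1-2\nu}$, while $\|G-\mathbb EG\|_{\rm op}=O_{\mathbb P}(\sqrt n)$ is of smaller order because $\nu<1/4$. The weights are bounded with high probability, so $r_n\le Cn^{1-2\nu}$. Combining the two bounds,
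$$r_n\le Cn^{1-2\nu}m_1^{-(2q-4\beta)_+/(2q)}. \tag{5}$$

**A single topic.** Fix a small $\tau>0$, and take one topic with a block of size $n^\tau\le m\le m_1/4$. Then $f\ge4f_1$, so the block lies in $J$ with high probability. Let $E=\sum_i\xi_i$ be the block part of $G-\mathbb EG$, where $\xi_i$ is the block part of $g_i-\mathbb Eg_i$. The description of $g_i$ above gives
$$\|\xi_i\|_F\le2,\qquad\Big\|\sum_i\mathbb E\xi_i^2\Big\|_{\rm op}\le d,\qquad\mathrm{Var}(\mathrm{tr}\,E)\le d,\qquad\mathbb E\|E\|_F^2\asymp md .$$
For the second bound, note that squaring the block part of $g_i$ does not increase its row sums. For the last, note that its nonzero entries lie in $[N^{-2},1]$.

The matrix Bernstein inequality (Tropp, 2012) gives $\mathbb P(\|E\|_{\rm op}\ge y)\le2m\exp\{-y^2/(2d+4y/3)\}$. Together with Chebyshev's inequality, this shows that
$$\|E\|_{\rm op}+|\mathrm{tr}\,E|\le C\sqrt{d\log n}$$
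with probability $1-o(1)$. Independence also gives
$$\mathbb E\|E\|_F^4\le3(\mathbb E\|E\|_F^2)^2+\sum_i\mathbb E\|\xi_i\|_F^4=(3+o(1))(\mathbb E\|E\|_F^2)^2 .$$
By the Paley–Zygmund inequality, $\|E\|_F^2\ge cmd$ with probability at least $0.3$.

On these events, $\sum_k|\lambda_k(E)|\ge\|E\|_F^2/\|E\|_{\rm op}\ge cm\sqrt{d/\log n}$. The trace and the largest eigenvalue are negligible in comparison, since $m\ge n^\tau$. The remaining positive eigenvalues thus have a sum of at least this order, so $\lambda_2(E)\ge c\sqrt{d/\log n}$.

Because $\mathbb EG\succeq0$, the Courant–Fischer formula shows that the weighted matrix has second eigenvalue at least $cf^{-2\beta}\sqrt{d/\log n}$. This happens with probability greater than $1/4$, so
$$r_n\ge c\sqrt{n/\log n}\;m^{(4\beta+q-2)/(2q)}.$$
Choose $m$ at the more favorable end of its range. With $C$ independent of $\tau$, we obtain
$$r_n\ge n^{1/2-C\tau}\,m_1^{(4\beta+q-2)_+/(2q)}. \tag{6}$$

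Comparing the powers of $n$ in (5) and (6), and letting $\tau\to0$, gives
$$\nu\Big\{2+\frac{(4\beta+q-2)_++(2q-4\beta)_+}{2(1-q)}\Big\}\le\frac12 .$$
This says that $\nu\le\nu(\beta,q)$, a contradiction. ∎
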